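# Lower bounds for topic identification in 0–1 data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seppänen, Bingham and Mannila conjectured that their topic model can be discovered from 0–1 data if the topic probabilities and the conspiracy parameter θ are low. We study how much data a given level of conspiracy costs. Fix a non-integer θ > 0 and the numbers of topics (at least 2⌈θ⌉) and attributes. Let the topic probabilities be of order $s$ and the attribute probabilities of order $q$, and assume that the topics are separated and have enough primary attributes. When $s\le q^{2\lceil\theta\rceil-3/2}$, every estimator needs, in the worst case, on the order of $1/(\epsilon^2sq^{4\lceil\theta\rceil-1})$ observations to reach a small relative error ε. This number is also sufficient whenever $s$ and $sq$ are small. The exponent thus runs through 3, 7, 11, …, independently of the number of topics. For equal, low topic probabilities, we also show that the lift statistic reveals the primary topics when θ < 1/2, and that no method based on attribute pairs can guarantee this when θ > 1/2.

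## 1 Introduction

Topics in 0–1 data usually overlap: a word can have several meanings, and a product can be bought for several reasons. Seppänen, Bingham and Mannila [1] measure the overlap by a *conspiracy* parameter θ, which compares the weight that an attribute gets from its primary topic with the weight it gets from all the others. They give an algorithm based on the lifts of attribute pairs, and observe that it degrades as θ grows. They conjecture that models with low topic probabilities and low θ are discoverable, and they leave identifiability open.

Two questions arise. How much conspiracy can pairs tolerate? And how well can any method do, if it may inspect the whole data?

For equal, low topic probabilities, we show that pairs tolerate conspiracy up to θ = 1/2. Our main result concerns the second question. For non-integer θ and models satisfying a regularity condition, the critical statistics are the frequencies of sets of $4\lceil\theta\rceil-1$ attributes. These frequencies identify the model if the topics are rare enough. On the other hand, there are models that smaller sets cannot separate to first order in the topic probabilities. As large sets are seldom observed, this gives a lower bound on the sample size. The bound is tight for sufficiently rare topics, up to constants that depend on the model class. We make no claims about running time.

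The model of [1] is a noisy-or network, and the learning guarantees that we know of use statistics of order three or four. Halpern and Sontag [2] assume a known structure of a suitable form, and Jernite et al. [3] require a quartet-learnable structure. Arora et al. [4] recover the weights approximately under conditions that hold for random networks. Gordon et al. [5] prove local identifiability of a related model from moments whose order is linear in the number of latent variables.

More is known about mixtures, where each document has one topic. For $k$ arbitrary topics, $2k-1$ words per document are necessary and sufficient [6, 7]. If every κ topics are linearly independent, $(2k-1)/(\kappa-1)$ words suffice [8]. Bounded conspiracy with θ > 1 allows κ = 2, so this bound still grows with $k$. We obtain the sharp value $4\lceil\theta\rceil-1$ for mixtures as well (Corollary 2).

Our lower bound places the classical moment-matching obstruction for binomial mixtures [6] inside a model of bounded conspiracy. The reason that nothing worse can happen is a new fact: topics with conspiracy below an integer $m$ split into $m$ linearly independent sets. We combine this with Kruskal's theorem [9] and with matroid partition [10], used as in the work of Nagel and Trok [11]. The uniqueness step could also be based on the criterion of Lovitz and Petrov [12]. The principle that the first informative moment governs the sample size for weak signals is well known; see Balanov et al. [13].

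Section 2 defines the models and states the main results. Section 3 treats lift. We prove the lower bound in Section 4, explain in Section 5 why it cannot be raised, and close in Section 6.

## 2 Topic Models

Let $U$ be a set of $n$ attributes. A $k$-topic model has topic probabilities $s_1,\dots,s_k$ and a $k\times n$ matrix $\mathbf Q$ of probabilities. To generate an observation $\boldsymbol x$, each topic $i$ is activated ($t_i=1$) with probability $s_i$. An active topic $i$ generates attribute $A$ with probability $Q_{i,A}$. All these choices are independent, and $x_A=1$ if some topic generates $A$.

Topic $i$ is *primary* for $A$ if
$$\sum_{j\ne i}Q_{j,A}\le\theta\,Q_{i,A}.$$
The model has *θ-bounded conspiracy* if every attribute has a primary topic.

Except in Section 3, we fix a non-integer θ > 0 and put
$$m=\lceil\theta\rceil,\qquad r=4m-1.$$
We assume $k\ge2m$ and $n\ge rk$. To separate the scale of the parameters from their pattern, we write
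$$s_i=s\,a_i,\qquad \mathbf Q=q\,\mathbf X,$$
where $s\in(0,\frac14]$, $q\in(0,1]$, $a_i\in[\frac12,2]$ and $X_{i,A}\in[0,1]$. We call $z=(\boldsymbol a,\mathbf X)$ the *shape* of the model. The distance $d(z,\tilde z)$ is the largest difference between corresponding entries, minimized over relabelings of the topics.

Some nondegeneracy is needed. For example, a topic that generates only one attribute shows only the product $s_iQ_{i,A}$. Given δ > 0, we call a shape *regular* if it has θ-bounded conspiracy and $U$ can be partitioned into $r$ blocks, each of which contains

- **(R1)** for every topic $i$, an attribute $A$ for which $i$ is primary and $X_{i,A}\ge\delta$;
- **(R2)** for every two topics $i\ne j$, attributes $A,B$ with $|X_{i,A}X_{j,B}-X_{i,B}X_{j,A}|\ge\delta$.

Condition (R2) says that no two topics are proportional within a block. The blocks are not revealed to the estimator. The regular shapes form a compact set.

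Let $N(\epsilon,s,q)$ be the least sample size at which some estimator achieves error $d\le\epsilon$ with probability at least 2/3, for every regular shape. The estimator knows $\theta,\delta,k,n,s,q$. Below, $c$ and $C$ denote positive constants, which may change from line to line. Unless stated otherwise, all constants depend only on $\theta,\delta,k,n$.

**Theorem 1.** *Let $\delta\le\delta_0$, where $\delta_0>0$ depends only on θ. There are $c,\epsilon_0>0$ such that for all $s$, $q$ and $\epsilon\le\epsilon_0$,*
$$N(\epsilon,s,q)\ \ge\ \frac{c}{\epsilon^2s}\,\max\left\{\frac1{q^{4m-1}+s^2q^2},\ \frac1{q^{2m}}\right\}.$$

**Theorem 2.** *There are $\sigma>0$, depending only on θ, and $\gamma,C>0$ with the following property. If $s\le\sigma$ and $sq\le\gamma$, then the frequencies of the sets of at most $4m-1$ attributes determine a shape among the regular ones, up to relabeling. Moreover, for $\epsilon\le1$,*
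$$N(\epsilon,s,q)\ \le\ \frac{C}{\epsilon^2\,s\,q^{4m-1}}.$$

Since σ does not depend on $k$, Theorem 2 allows many active topics per observation, provided that $q$ is small. The two theorems have the following immediate consequence.

**Corollary 1.** *Under the assumptions of both theorems, if $s\le q^{2m-3/2}$, then*
$$N(\epsilon,s,q)=\Theta\!\left(\epsilon^{-2}\,s^{-1}\,q^{-(4\lceil\theta\rceil-1)}\right).$$

Thus no guarantee that holds for all low $s$ can have a smaller exponent. Each time θ crosses an integer, the cost rises by a factor of order $q^{-4}$.

Both proofs start from an expansion of the *frequency* $f(S)$, the probability that all attributes of $S$ have value 1.

**Lemma 1.** *For nonempty $S$ we have $f(S)=sq^{|S|}\varphi(S)$, where*
$$\varphi(S)=\sum_i a_i\prod_{A\in S}X_{i,A}+sR_S$$
*and $R_S$ is a polynomial in $\boldsymbol a,\mathbf X,s,q$. If $|S|=1$, then $R_S$ is divisible by $q$.*

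*Proof.* We have
$$f(S)=\sum_{\boldsymbol t}P(\boldsymbol t)\prod_{A\in S}\Big(1-\prod_i(1-t_iqX_{i,A})\Big).\tag{1}$$
Each factor in the product over $A$ is divisible by $q$ and vanishes at $\boldsymbol t=\boldsymbol 0$. Modulo $s^2$, the probability $P(\boldsymbol t)$ is $sa_i$ if only topic $i$ is active, and zero if several are. The last claim follows from $f(\{A\})=1-\prod_i(1-sqa_iX_{i,A})$. □

## 3 Limits of the Lift Statistic

The algorithm of [1] is derived for approximately equal topic probabilities, and uses $\mathrm{lift}(A,B)=P(A,B)/(P(A)P(B))$. In this section all topic probabilities equal $s$, every attribute has positive probability, and θ < 1. Primary topics are then unique. Regularity is not assumed.

**Theorem 3.** *(a) Let θ < 1/2, and let $s$ be sufficiently small in terms of θ alone. In any model with θ-bounded conspiracy, distinct attributes $A,B$ have the same primary topic if and only if $\mathrm{lift}(A,B)>1+\frac4{9s}$.*

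*(b) Let 1/2 < θ < 1 and 0 < s < 1. There are two 3-topic models with θ-bounded conspiracy that have exactly the same $P(A)$ and $P(A,B)$ for all $A,B$, but whose primary topics partition the attributes differently. Each topic may have arbitrarily many primary attributes.*

*Proof.* Put $y(Q)=\sqrt{s(1-s)}\,Q/(1-sQ)$. The probabilities of absence factorize over the topics, which gives
$$\frac{P(x_A=x_B=0)}{P(x_A=0)P(x_B=0)}=\prod_i\big(1+y(Q_{i,A})\,y(Q_{i,B})\big).\tag{2}$$

(a) Let $\bar Q_A=\sum_iQ_{i,A}\le3/2$, and let $\pi_A$ be the probability vector $(Q_{i,A}/\bar Q_A)_i$. We have $P(A)=s\bar Q_A(1+O(s))$. By (2), the covariance of $x_A$ and $x_B$ is $s(1+O(s))\sum_iQ_{i,A}Q_{i,B}$. Hence, with absolute constants,
$$s\,(\mathrm{lift}(A,B)-1)=(1+O(s))\,\langle\pi_A,\pi_B\rangle.$$

The primary entries $\omega_A,\omega_B$ of $\pi_A,\pi_B$ are at least $\omega=1/(1+\theta)>2/3$. If the primary topics agree, the inner product is at least $\omega^2>4/9$. Otherwise it is at most
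$$\omega_A(1-\omega_B)+(1-\omega_A)\omega_B\le2\omega(1-\omega)<4/9.$$

(b) Choose $\alpha\in(0,1)$ with $2\theta(1-s\alpha)\ge1$. Define $\beta\in(0,\alpha)$ by
$$y(\beta)=\frac{y(\alpha)}{1+\sqrt{1+y(\alpha)^2}}.$$
Then $\beta/\alpha<1/(2(1-s\alpha))\le\theta$, and
$$1+y(\alpha)^2=(1+y(\alpha)y(\beta))^2.\tag{3}$$

An attribute of type $(i,j)$ gets probability α from topic $i$, probability β from topic $j$, and zero from the third topic. Take equally many attributes of each of the six types, and arrange the types in a cycle:
$$(1,2),\ (1,3),\ (3,1),\ (3,2),\ (2,3),\ (2,1).$$

All attributes have the same probability. For types at cyclic distance 0, 2 and 3, the ratio (2) equals $(1+y(\alpha)^2)(1+y(\beta)^2)$, $1+y(\alpha)y(\beta)$ and $1+y(\beta)^2$, respectively. For adjacent types it equals one of the two sides of (3). So the distribution of a pair depends only on the cyclic distance of the types.

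The second model gives every attribute the next type in the cycle. This preserves the distributions of all pairs, but separates the attributes that had types (1,2) and (1,3). □

Thus a single threshold on the lift already tolerates as much conspiracy as any treatment of pairs, apart from the boundary value θ = 1/2.

## 4 Models That Are Hard to Distinguish

Conspiracy above $m-1$ allows $m$ similar topics to be primary for the same attribute. We place two such groups at opposite ends of a line segment. The resulting $2m$ topics have $4m$ parameters, while moments of orders $0,\dots,4m-2$ impose only $4m-1$ conditions on them.

*Proof of Theorem 1.* Put
$$\eta=\frac{1+\theta-m}{2m(1+\theta)},\qquad \xi_i=i\eta,\quad \xi_{m+i}=1-i\eta\quad(i=1,\dots,m).$$
Since $m\eta<1/4$, these $2m$ points lie in $[\eta,1-\eta]$ and are at least η apart. Their sum is $m$.

Give each topic $i>2m$ its own $r$ attributes, with $X_{i,A}=1$ and no other parent. At least $2r$ attributes remain; call this set $V$. Divide $V$ into two types, each with at least $r$ members. For $i\le2m$, let $X_{i,A}=\xi_i$ on the first type and $X_{i,A}=1-\xi_i$ on the second. All other entries are zero, and all $a_i$ are 1.

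We have $1-m\eta>m/(1+\theta)$. So topics $m+1,\dots,2m$ are primary for the first type, with strict inequality, and topics $1,\dots,m$ are likewise primary for the second.

Form $r$ blocks, each containing both types and one attribute of each topic $i>2m$. For $i,j\le2m$, the determinant in (R2) taken over the two types is $\xi_i-\xi_j$. For any other pair of topics there is a determinant of absolute value at least η. Thus the shape is regular for $\delta\le\delta_0=\eta/2$, and it stays regular under small changes of $(a_i,\xi_i)_{i\le2m}$. The attributes outside $V$ are independent of $V$ and unaffected by such changes, so we ignore them.

*Two curves of shapes.* Consider the map
$$(a_i,\xi_i)_{i\le2m}\ \mapsto\ \Big(\sum_{i\le 2m}a_i\xi_i^p\Big)_{p=0}^{4m-1}.$$
Its Jacobian is nonsingular, because a dependence among the rows would give a nonzero polynomial of degree at most $4m-1$ with $2m$ double roots. The inverse function theorem gives a smooth curve of regular shapes $z_u$, $0\le u\le u_0$, starting at our shape. Along it the moments of order $p\le r-1$ stay constant, and the moment of order $r$ increases by $u$.

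For the second curve, keep all $a_i=1$ and use the map $\boldsymbol\xi\mapsto(\sum_i\xi_i^p)_{p=1}^{2m}$. Its Jacobian is a Vandermonde matrix with rescaled rows. We get a curve along which the power sums of order $p\le2m-1$ stay constant and the last one increases by $u$.

On either curve, the changing moment is a Lipschitz function of the shape that does not depend on the labeling. Hence
$$d(z_u,z_0)\ge cu.\tag{4}$$

*Frequencies along the curves.* Let $S\subseteq V$ be nonempty. The product $\prod_{A\in S}X_{i,A}$ is a polynomial of degree $|S|$ in $\xi_i$. On the first curve, the leading term in Lemma 1 is therefore constant for $|S|\le r-1$, and
$$|f_u(S)-f_0(S)|\le Cu\,\big(sq^{\max(r,|S|)}+s^2q^{\max(2,|S|)}\big).\tag{5}$$

On the second curve, (1) shows that the coefficient of $q^p$ in $f(S)$ is a symmetric polynomial in $\boldsymbol\xi$ of degree at most $p$. For $p\le2m-1$, it is a polynomial in the power sums that we held constant. Also, $f(S)$ is divisible by $sq^{|S|}$. Thus
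$$|f_u(S)-f_0(S)|\le Cu\,sq^{\max(2m,|S|)}.\tag{6}$$

*From frequencies to observations.* Let $P_u(S)$ be the probability that the attributes of $V$ with value 1 are exactly those in $S$. Inclusion–exclusion gives
$$P_u(S)=\sum_{S\subseteq T\subseteq V}(-1)^{|T\setminus S|}f_u(T),$$
where $f_u(\emptyset)=1$. So (5) and (6) also hold with $P$ in place of $f$, including for $S=\emptyset$.

At $u=0$, topic 1 is the only active one among the first $2m$ with probability $s(1-s)^{2m-1}$. In that case the attributes of $V$ are independent, with probabilities in $[\eta q,1-\eta]$. Hence $P_0(S)\ge csq^{|S|}$ for all $S\subseteq V$.

Since $2\max(p,|S|)-|S|\ge p$ for every $p$, we obtain
$$\chi^2=\sum_S\frac{(P_u(S)-P_0(S))^2}{P_0(S)}\le
\begin{cases}Cu^2s\,(q^r+s^2q^2)&\text{on the first curve,}\\ Cu^2s\,q^{2m}&\text{on the second.}\end{cases}$$

We finish by Le Cam's two-point argument. For small ε, (4) lets us choose $u\le C\epsilon$ with $d(z_u,z_0)>2\epsilon$. If an estimator succeeds on both shapes with probability 2/3, the two distributions of the $N$ observations have total variation distance at least 1/3. Pinsker's inequality, together with the bound of the Kullback–Leibler divergence by $\chi^2$, shows that this distance is at most $\sqrt{N\chi^2/2}$. Thus $N\ge2/(9\chi^2)$, and the two curves give the two claimed bounds. □

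The topic probabilities of these models are equal up to a factor $1+O(\epsilon)$, so the models meet the working assumption of [1]. By (5), on the first curve all frequencies of at most $4m-2$ attributes agree up to a relative error $O(s)$. An analysis that keeps only the leading order in $s$ sees no difference between them.

## 5 Why the Bound Cannot Be Raised

The example uses only $2m$ topics. One might expect that many topics, overlapping in a more complicated pattern, could hide a difference at a higher order. The next proposition rules this out.

**Proposition 1.** *Let $v_1,\dots,v_K$ be vectors with nonnegative entries. Assume that each $v_i$ has a coordinate $A$ with $\sum_{j\ne i}v_{j,A}<m\,v_{i,A}$. Then the vectors can be partitioned into at most $m$ linearly independent sets. In particular, their rank is at least $K/m$.*

*Proof.* We choose disjoint index sets $B_1,\dots,B_m$ in turn. Among the vectors not yet chosen, let $B_l$ index a basis of their span whose parallelepiped has the largest volume.

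Suppose that some $v_i$ is never chosen. For each $l$, write $v_i=\sum_{j\in B_l}\lambda_jv_j$. Replacing $v_j$ by $v_i$ multiplies the volume by $|\lambda_j|$, so $|\lambda_j|\le1$. By nonnegativity, $v_{i,A}\le\sum_{j\in B_l}v_{j,A}$ for every $A$. Summing over $l$ contradicts the assumption. □

Bases of largest volume are the barycentric spanners of [14]. The rank bound of Fan and Hoffman [15] would give $K/(1+\theta)$ for our topics, and the improvement to $K/m$ is what makes the two theorems meet.

Let $X_i$ be row $i$ of $\mathbf X$, and let $X_i^l$ be its restriction to block $l$.

**Lemma 2.** *Take a regular shape, a topic $i$, and any $2m-1$ of the blocks. There is a product of linear forms, one on each of these blocks, that equals 1 at $X_i$ and 0 at every $X_j$ with $j\ne i$.*

*Proof.* For a set $W$ of topics other than $i$, let $\rho_l(W)$ be the rank of $\{X_j^l:j\in W\}$ modulo $X_i^l$. If $W$ is nonempty, then $\rho_l(W)\ge1$ by (R2). By (R1) and $\theta<m$, Proposition 1 applies to the vectors $X_j^l$, $j\in W\cup\{i\}$. Thus
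$$|W|\le m(\rho_l(W)+1)-1\le(2m-1)\rho_l(W).$$
Averaging over the chosen blocks gives $|W|\le\sum_l\rho_l(W)$.

The matroid partition theorem [10] states that if this inequality holds for all subsets $W$ of the ground set, then the ground set is a union of sets $J_l$, with $J_l$ independent for $\rho_l$. On block $l$, choose a linear form that is 1 at $X_i^l$ and 0 at $X_j^l$ for all $j\in J_l$. The product of these forms is as required. □

It follows that the $k$ tensors $\bigotimes_lX_i^l$, taken over any $2m-1$ or more blocks, are linearly independent.

We use the following case of Kruskal's theorem [9]. Let $k\ge2$, let $u_1,\dots,u_k$ be linearly independent, and likewise $v_1,\dots,v_k$. Let $w_1,\dots,w_k$ be nonzero and pairwise non-proportional. Then every representation of $\sum_iu_i\otimes v_i\otimes w_i$ as a sum of at most $k$ rank-one tensors consists of these same terms.

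Grouping the blocks as
$$r=(2m-1)+(2m-1)+1,$$
we conclude that
$$\sum_i b_i\,X_i^1\otimes\dots\otimes X_i^r\quad\text{determines its terms whenever all }b_i>0.\tag{7}$$

To prove Theorem 2 from (7), we must still handle the simultaneous activity of several topics and show that the solution is stable. This is done in the Appendix. For mixtures, the conclusion is immediate and involves no small parameters.

**Corollary 2.** *Suppose that a document is generated by selecting one of $k$ distinct word distributions, each with positive probability, and drawing $L$ independent words from it. Assume that each distribution is primary, with non-integer parameter θ > 0, for some word to which it gives positive probability. Then $L=4\lceil\theta\rceil-1$ identifies the mixture among all mixtures with at most $k$ components. For $L=4\lceil\theta\rceil-2$ this fails, already with $k=2\lceil\theta\rceil$.*

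*Proof.* The case $k=1$ is trivial. Otherwise, treat each word position as a block. Conditions (R1) and (R2) hold for some δ > 0, and Lemma 2 uses nothing else. The document distribution is a tensor of the form (7). Each term determines its weight and its word distribution, since the latter sums to 1.

For the second claim, use two words with probabilities $\xi_i$ and $1-\xi_i$, and weights $a_i/(2m)$, along the first curve of Section 4. The distribution of $4m-2$ words depends only on the moments that are constant on this curve. □

## 6 Concluding Remarks

For regular models with sufficiently rare topics and non-integer θ, we found that the exponent of $1/q$ in the sample size is exactly $4\lceil\theta\rceil-1$. For equal, low topic probabilities, we found that the limit of pairwise methods is θ = 1/2.

Some questions are not settled here. If a low $s$ is held fixed while $q\to0$, our bounds place the exponent only between $2\lceil\theta\rceil$ and $4\lceil\theta\rceil-1$. We have not determined the exponent at integer θ. Finally, the constants γ and $C$ in Theorem 2 come from compactness, and it would be useful to know how they depend on $k$ and $n$.

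## Appendix

*Proof of Theorem 2.* The $p$th cumulant of a Bernoulli variable with mean $v$ has the form $vh_p(v)$, where $h_p$ is a polynomial with $h_p(0)=1$. Let
$$\psi(v)=v\,h_{r-1}(v)^r/h_r(v)^{r-1}.$$
Since $\psi'(0)=1$, we can choose $\sigma\le1/4$, depending only on $r$, such that $h_r$, $h_{r-1}$ and $\psi'$ are positive on $[0,2\sigma]$.

For $s\in[0,\sigma]$ and $a\in[\frac12,2]$, define
$$b(a)=a\,h_r(sa),\qquad e(a)=a\,h_{r-1}(sa),\qquad w(a)=e(a)^r/b(a)^{r-1}.$$
These functions are positive, and $w'(a)=\psi'(sa)>0$.

Let $\Phi_s(z)$ be the vector, indexed by the sets $S$ of size $r-1$ or $r$, with entries
$$\Phi_s(z)_S=\sum_ia_i\,h_{|S|}(sa_i)\prod_{A\in S}X_{i,A}.$$
Choosing one attribute from every block gives the tensor $\sum_ib(a_i)\bigotimes_lX_i^l$. Omitting one block $L$ gives $\sum_ie(a_i)\bigotimes_{l\ne L}X_i^l$. All norms below are maximum norms.

*Step 1: $\Phi_s$ determines a regular shape.* Suppose that $\Phi_s(z)=\Phi_s(\tilde z)$, and use the blocks of $z$. By (7), after relabeling $\tilde z$ there are numbers $\tau_{il}>0$ with
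$$\tilde X_i^l=\tau_{il}X_i^l,\qquad b(a_i)=b(\tilde a_i)\prod_l\tau_{il}.$$
The tensors $\bigotimes_{l\ne L}X_i^l$ are linearly independent, so for every $L$ we also have
$$e(a_i)=e(\tilde a_i)\prod_{l\ne L}\tau_{il}.$$
Dividing the two relations shows that $\tau_{iL}$ does not depend on $L$. Therefore $w(a_i)=w(\tilde a_i)$. This gives $a_i=\tilde a_i$, and then $\tau_{il}=1$.

*Step 2: the derivative of $\Phi_s$ is injective at regular shapes.* Suppose that it vanishes in the direction $(\dot{\boldsymbol a},\dot{\mathbf X})$. For any product $F$ of linear forms, one on each block,
$$\sum_j\big(b'(a_j)\dot a_jF(X_j)+b(a_j)\nabla F(X_j)\cdot\dot X_j\big)=0.\tag{8}$$
The same identity holds with $e$ in place of $b$ if one block is omitted from $F$.

Fix a topic $i$ and a block $L$. Split the other blocks into two groups of $2m-1$, apply Lemma 2 to each group, and let $G$ be the product of the two results. Then $G(X_i)=1$, while both $G$ and $\nabla G$ vanish at $X_j$ for $j\ne i$.

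Use (8) with $F=Gg$, where $g$ is any linear form on block $L$ that vanishes at $X_i^L$. This gives $g(\dot X_i^L)=0$. Hence $\dot X_i^L=\lambda_{iL}X_i^L$ for some number $\lambda_{iL}$, and this holds for every $L$.

Next use (8) with $F=Gg$ and $g(X_i^L)=1$, and use its counterpart for $e$ with $F=G$. We obtain
$$\frac{b'(a_i)}{b(a_i)}\dot a_i+\sum_l\lambda_{il}=0,\qquad \frac{e'(a_i)}{e(a_i)}\dot a_i+\sum_{l\ne L}\lambda_{il}=0.$$
Subtraction shows that $\lambda_{iL}$ has the same value $\lambda_i$ for all $L$. Taking $r$ times the second equation minus $r-1$ times the first gives $w'(a_i)\dot a_i/w(a_i)=0$. So $\dot a_i=0$, and then $\lambda_i=0$.

*Step 3: stability.* We claim that, for all $s\in[0,\sigma]$ and regular $z,\tilde z$,
$$d(z,\tilde z)\le C_1\|\Phi_s(z)-\Phi_s(\tilde z)\|.\tag{9}$$

Otherwise there are $s_\nu,z_\nu,\tilde z_\nu$ with $d(z_\nu,\tilde z_\nu)>0$ and
$$\|\Phi_{s_\nu}(z_\nu)-\Phi_{s_\nu}(\tilde z_\nu)\|\,/\,d(z_\nu,\tilde z_\nu)\to0.$$
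Relabel so that $d(z_\nu,\tilde z_\nu)=\|z_\nu-\tilde z_\nu\|$. By compactness we may assume that $s_\nu$, $z_\nu$, $\tilde z_\nu$ and the unit vectors $(\tilde z_\nu-z_\nu)/\|\tilde z_\nu-z_\nu\|$ all converge.

The two limit shapes have the same image, so Step 1 gives $\|z_\nu-\tilde z_\nu\|\to0$. Since Φ is polynomial in $(s,z)$, the limiting unit vector lies in the kernel of the derivative. This contradicts Step 2.

*Step 4: relating $\Phi_s$ to the frequencies.* Let $\Gamma(z)_S$ be the joint cumulant of $(x_A)_{A\in S}$, divided by $sq^{|S|}$. By Lemma 1,
$$\Gamma(z)_S=\sum_{\mathcal P}(-s)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}\varphi(T),\tag{10}$$
where $\mathcal P$ runs over the partitions of $S$. This is a polynomial in $z,s,q$. At $s=0$ it equals $\Phi_0(z)_S$.

At $q=0$, formula (1) shows that $s\varphi(T)$ is the expectation of $\prod_{A\in T}Y_A$, where $Y_A=\sum_it_iX_{i,A}$. So $s\Gamma(z)_S$ is then the joint cumulant of $(Y_A)_{A\in S}$. By multilinearity and the independence of the $t_i$, this cumulant equals $s\Phi_s(z)_S$.

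The difference $\Gamma-\Phi_s$ thus vanishes both at $s=0$ and at $q=0$. Hence $\Gamma=\Phi_s+sqE$ for a vector $E$ of polynomials. This vector is invariant under relabeling, so $\|E(z)-E(\tilde z)\|\le C_2\,d(z,\tilde z)$, uniformly in $s$ and $q$.

Put $\gamma=1/(2C_1C_2)$. If $sq\le\gamma$, then (9), (10) and the boundedness of φ give
$$d(z,\tilde z)\le2C_1\|\Gamma(z)-\Gamma(\tilde z)\|\le C_3\max_{1\le|T|\le r}|\varphi_z(T)-\varphi_{\tilde z}(T)|.\tag{11}$$
This proves identifiability.

*Step 5: estimation.* Let $\hat\varphi(T)$ be the empirical frequency of $T$ in $N$ observations, divided by $sq^{|T|}$. For $1\le|T|\le r$, it is an unbiased estimate of $\varphi(T)$ with variance at most
$$\frac{\varphi(T)}{Nsq^{|T|}}\le\frac{C}{Nsq^r}.$$
Take $N\ge C/(\epsilon^2sq^r)$ with $C$ sufficiently large. By Chebyshev's inequality and a union bound, with probability at least 2/3 all these estimates are within $\epsilon/(2C_3)$ of their true values.

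Output a regular shape whose values $\varphi(T)$ are closest to the estimates. On the above event, they are within $\epsilon/C_3$ of the true values, so (11) bounds the error by ε. □
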